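# Testing the conditional variance by distance covariance under arbitrary error distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask for which error distributions the distance covariance test of a parametric variance function is valid, and we answer the question for nonlinear regression. The statistic has a null limit at its usual scale if and only if the error has a square integrable density, with a weight when the null model is heteroscedastic. The residual bootstrap is consistent if and only if a concentration function of the error is slowly varying, which is a strictly weaker condition. When it fails, the test over-rejects. One atom of any mass gives a nominal 5% two-sample test the limiting size 19%, and the size approaches one as the number of groups grows. We then propose to resample the residuals of a second fit, chosen so that near ties are unrelated to the covariates. This bootstrap calibrates the same statistic consistently, uniformly over error distributions restricted only by moment conditions.

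## 1. Introduction

A fitted variance function is often checked by asking whether the standardized residuals still carry information about the covariates. Omnibus measures of dependence are attractive here because they seem to need no knowledge of the error distribution. We work with the model
$$Y=m(X,\beta_0)+\sigma(X)\varepsilon, \tag{1.1}$$
where $X\in\mathbb R^p$, the function $m$ is known up to $\beta_0$, and $\varepsilon$ is independent of $X$ with mean zero, variance one and distribution function $F$.

Tests for a parametric form of $\sigma$ were built from kernel smoothing by Wang and Zhou (2007) and from residual empirical distributions by Dette et al. (2007). Hu, Li and Tan (2022) used the distance covariance of Székely et al. (2007) between the covariates and the standardized residuals, with a residual bootstrap. Xu and He (2021) and Xu and Cao (2021) gave related tests of linearity and of homoscedasticity. Distance covariance itself needs only first moments. The theory of Hu et al., following Xu and Cao, nevertheless requires an error density with a Hölder continuous derivative.

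Other work on residuals also imposes regularity on either the dependence measure or the errors. Sen and Sen (2014) used smooth kernels. Davis et al. (2018) treated autoregressive residuals under conditions that exclude the standard distance covariance. Martinoli et al. (2026) handled the standard version in an estimation problem, assuming bounded densities. Neumeyer and Van Keilegom (2019) showed that residuals need not be smoothed before resampling when the error density is regular. In the other direction, Schultheiss and Bühlmann (2023, Proposition 2) gave an example in which discrete errors create spurious dependence in least squares residuals, as measured by the Azadkia–Chatterjee coefficient. For the distance covariance test we know of no necessary condition for validity, and of no calibration that covers errors without a density.

We provide both. The statistic and its residual bootstrap turn out to be governed by one function $Q_F$, which measures how often two errors nearly coincide. The statistic is tight exactly when $Q_F$ is bounded, and the bootstrap is consistent exactly when $Q_F$ is slowly varying. One additional minimization makes the bootstrap consistent for discrete, singular and absolutely continuous errors alike.

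Section 2 defines the statistic and $Q_F$. Section 3 gives the null asymptotics, and Section 4 treats the two bootstraps. Section 5 works out examples, and Section 6 lists what remains open. The proofs are in the Appendix.

## 2. Test statistic construction

Given an i.i.d. sample from (1.1), we test
$$H_0:\ \sigma(X)=\sigma(X,\theta_0)\quad\text{for some }\theta_0\in\Theta .$$
Write $\gamma=(\beta,\theta)\in\Gamma=\mathcal B\times\Theta\subset\mathbb R^r$ and $\eta_i(\gamma)=\{Y_i-m(X_i,\beta)\}/\sigma(X_i,\theta)$. Let $\hat\beta$ be the least squares estimator, let $\hat\theta$ minimize $\sum_i[\{Y_i-m(X_i,\hat\beta)\}^2-\sigma^2(X_i,\theta)]^2$, and put $\hat\gamma=(\hat\beta,\hat\theta)$. With $a_{ij}=\|X_i-X_j\|$ and $b_{ij}=|\eta_i(\hat\gamma)-\eta_j(\hat\gamma)|$, the statistic of Hu et al. (2022) is
$$\hat U_n=\frac1{n(n-3)}\Big\{\sum_{i,j}a_{ij}b_{ij}-\frac2{n-2}\sum_{i,j,k}a_{ij}b_{ik}+\frac{\sum_{i,j}a_{ij}\sum_{i,j}b_{ij}}{(n-1)(n-2)}\Big\}. \tag{2.1}$$

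We use the Hilbert space form of distance covariance, as in Lyons (2013). A prime on a random variable denotes an independent copy. Put
$$C(x,x')=\|x-x'\|-E\|x-X\|-E\|X-x'\|+E\|X-X'\|,$$
so that $dCov^2(X,W)=E[C(X,X')|W-W'|]$. Let $(C_{ij})$ be the matrix $(a_{ij})$ doubly centered by its row and column means.

Define $\varphi(x)\in\mathcal K=L^2(\mathbb R^p)$ as a constant multiple of $s\mapsto(\cos s^\top x+\sin s^\top x-1)\|s\|^{-(p+1)/2}$. By Lemma 1 of Székely et al. (2007), the constant can be chosen so that $\|\varphi(x)-\varphi(x')\|^2=4\|x-x'\|$. Then $\Phi=\varphi-E\varphi(X)$ satisfies $\langle\Phi(x),\Phi(x')\rangle=-2C(x,x')$. For bounded $\xi$, uniqueness of Fourier transforms gives
$$E[\Phi(X)\xi(X)]=0\iff \xi(X)\text{ is almost surely constant}. \tag{2.2}$$

Set $\iota=0$ if $\sigma(x,\theta)$ does not depend on $x$, and $\iota=1$ otherwise. For $0<s\le1$ define
$$k_s(y,y')=(s-|y-y'|)_++\iota\,\big(s\min(|y|,|y'|)-|y-y'|\big)_+,\qquad Q_F(s)=\frac{E\,k_s(\varepsilon,\varepsilon')}{s^2}.$$
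Put $Q_n=Q_F(n^{-1/2})$. Let $I(F)=\int(1+\iota y^2)f^2(y)\,dy$ if $F$ has a density $f$, and $I(F)=\infty$ otherwise. Lemma A.1 shows that $Q_F(s)\to I(F)$ as $s\downarrow0$. We call $Q_F$ *slowly varying* if $Q_F(\lambda s)/Q_F(s)\to1$ as $s\downarrow0$ for every $\lambda>0$.

## 3. Main results

Let $\sigma_0(x)=\sigma(x,\theta_0)$, $A(x)=\partial_\beta m(x,\beta_0)/\sigma_0(x)$ and $B(x)=\partial_\theta\sigma(x,\theta_0)/\sigma_0(x)$. We impose the following conditions.

**Assumption 1.** $X$ takes values in a compact set $\mathcal X$. The set $\Gamma$ is compact, with $\gamma_0=(\beta_0,\theta_0)$ in its interior. The functions $m$ and $\sigma(\cdot,\cdot)>0$, and their first two derivatives in the parameters, are continuous on $\mathcal X\times\Gamma$.

**Assumption 2.**

(a) $m(X,\beta)=m(X,\beta_0)$ a.s. only if $\beta=\beta_0$, and $\sigma(X,\theta)=\sigma_0(X)$ a.s. only if $\theta=\theta_0$.

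(b) $\Sigma_1=E[\sigma_0^2AA^\top]$ and $\Sigma_2=2E[\sigma_0^4BB^\top]$ are nonsingular.

(c) $A(X)$ is not a.s. constant. If $\iota=1$, neither is $B(X)$.

**Assumption 3.** $E\varepsilon^4<\infty$, and $F$ is not supported on two points.

Only Assumption 3 concerns the errors, and it involves no smoothness. Together with Assumption 2(b), it gives the influence function
$$l(x,\varepsilon)=\big(\Sigma_1^{-1}\sigma_0^2(x)A(x)\varepsilon,\ \Sigma_2^{-1}\sigma_0^4(x)B(x)(\varepsilon^2-1)\big)$$
of $\hat\gamma$ a finite nonsingular covariance.

Let $\mathbb H=L^2(\mathbb R;\mathcal K)$. Let $(G,N)$ be a centered Gaussian element of $\mathbb H\times\mathbb R^r$ with the covariance of $\big(\Phi(X)\{1(\varepsilon\le\cdot)-F\},\,l(X,\varepsilon)\big)$. Put $\mu=E\|X-X'\|\,E|\varepsilon-\varepsilon'|$, and write $u=(u_\beta,u_\theta)$ for $u\in\mathbb R^r$.

**Theorem 3.1.** *Let Assumptions 1–3 and $H_0$ hold.*

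*(1) If $I(F)<\infty$, then $n\hat U_n\to\|G+DN\|^2-\mu$ in distribution, where*
$$(Du)(y)=f(y)\,E\big[\Phi(X)\{u_\beta^\top A(X)+y\,u_\theta^\top B(X)\}\big].$$

*(2) If $I(F)=\infty$, then $Q_n\to\infty$, and $n\hat U_n/Q_n$ is bounded away from zero and infinity in probability.*

*(3) If $F$ has atoms $y_j$ with masses $\pi_j$, then $\sqrt n\,\hat U_n\to\Delta(N)$ in distribution, where*
$$\Delta(u)=\sum_j\pi_j^2\,dCov^2\big(X,\ u_\beta^\top A(X)+y_j\,u_\theta^\top B(X)\big).$$

Thus $n\hat U_n$ is tight under the null if and only if $I(F)<\infty$. Every bounded density qualifies. Divergence has a simple cause: errors that nearly coincide are pulled apart by the estimation error, and they are pulled apart according to $X$.

The quadratic term $\|DN\|^2$ involves $\int yf^2$ and $\int y^2f^2$. These constants do not appear in the limit stated in Theorem 3.1 of Hu et al. (2022). Our proof does not use that result.

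## 4. Bootstrap approximation

Divergence does not by itself invalidate the test, since the bootstrap critical value may diverge too. For an estimator $\check\gamma$, consider the following algorithm.

1. Standardize $\eta_1(\check\gamma),\dots,\eta_n(\check\gamma)$ to empirical mean zero and variance one, and draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ from them with replacement.
2. Put $Y_i^*=m(X_i,\hat\beta)+\sigma(X_i,\hat\theta)\varepsilon_i^*$.
3. Recompute the least squares estimators and (2.1) from the pairs $(X_i,Y_i^*)$, obtaining $\hat U_n^*$.
4. Use the conditional $(1-\alpha)$-quantile of $n\hat U_n^*$ as the critical value.

The usual residual bootstrap takes $\check\gamma=\hat\gamma$, and we denote its critical value by $\hat c_n$. Let $d_n$ be the bounded Lipschitz distance between the law of $n\hat U_n/Q_n$ and the conditional law of $n\hat U_n^*/Q_n$. A bootstrap is *consistent* if $d_n\to0$ in probability. The algorithm itself does not use $Q_n$.

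**Theorem 4.1.** *Let Assumptions 1–3 and $H_0$ hold.*

*(1) If $Q_F$ is slowly varying, the residual bootstrap is consistent, and $P(n\hat U_n>\hat c_n)\to\alpha$ for every $\alpha\in(0,1)$.*

*(2) Otherwise it is inconsistent, and $\limsup_nP(n\hat U_n>\hat c_n)>\alpha$ for all but countably many $\alpha\in(0,1)$. If $F$ has an atom, then $\liminf_nP(n\hat U_n>\hat c_n)>\alpha$ for every $\alpha\in(0,1)$.*

The criterion resembles the one for bootstrapping a sample mean, where the slowly varying function is the truncated second moment (Giné and Zinn, 1989; Hall, 1990). Here it concerns the fine structure of $F$. The statistic depends on that structure at scale $n^{-1/2}$, and pooling least squares residuals blurs it at the same scale.

We therefore resample from a fit that removes the blur. With $\delta=n^{-1/2}$, define
$$R_n(\gamma)=-\frac1{\sqrt n}\sum_{i,j}C_{ij}\,(k_\delta+k_{\sqrt2\delta})\big(\eta_i(\gamma),\eta_j(\gamma)\big),\qquad
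\tilde\gamma\in\arg\min_{\gamma\in\Gamma}\big\{R_n(\gamma)+n\|\gamma-\hat\gamma\|^2\big\}.$$
The criterion $R_n$ is nonnegative, and it measures how strongly near ties among the residuals are related to the covariates. The *refitted bootstrap* takes $\check\gamma=\tilde\gamma$, and we denote its critical value by $\tilde c_n$. The minimization is done once, on the original sample. Estimation by minimizing dependence is an old idea; see Manski (1983) and Matteson and Tsay (2017). Here it serves only to choose the resampling distribution.

Let $\mathcal F$ be any set of laws with mean zero and variance one that satisfy Assumption 3, and suppose that $\mathcal F$ is compact for the Wasserstein distance $W_4$. A single law qualifies. So does the set of all standardized laws with $E|\varepsilon|^5\le M$ and $E\varepsilon^4-(E\varepsilon^3)^2\ge1+1/M$.

**Theorem 4.2.** *Let Assumptions 1–2 and $H_0$ hold. The refitted bootstrap satisfies $\sup_{F\in\mathcal F}P_F(d_n>\epsilon)\to0$ for every $\epsilon>0$. For every $\alpha\in(0,1)$ and $\kappa>0$,*
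$$\limsup_n\sup_{F\in\mathcal F}P_F\big(n\hat U_n>\tilde c_n+\kappa|\tilde c_n|\big)\le\alpha\le\liminf_n\inf_{F\in\mathcal F}P_F\big(n\hat U_n>\tilde c_n-\kappa|\tilde c_n|\big).$$
*If $F\in\mathcal F$ has an atom or $Q_F$ is slowly varying, then $P_F(n\hat U_n>\tilde c_n)\to\alpha$.*

The arbitrarily small $\kappa$ guards against jumps in subsequential limit laws, like the uniformity factor of Andrews and Shi (2013). The next result concerns power.

**Theorem 4.3.** *Let Assumptions 1–3 hold.*

*(1) Suppose that $\sigma(\cdot)$ is bounded away from zero and infinity, and let $\theta_0$ be the unique minimizer of $E\{\sigma^2(X)-\sigma^2(X,\theta)\}^2$. If $\sigma(X)/\sigma_0(X)$ is not a.s. constant, then $P(n\hat U_n>\tilde c_n+\kappa|\tilde c_n|)\to1$ for every $\kappa\ge0$.*

*(2) If $Q_F$ is slowly varying, the tests with critical values $\hat c_n$ and $\tilde c_n$ agree with probability tending to one, under $H_0$ and under all contiguous alternatives.*

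The condition in (1) says exactly that the population residual depends on $X$. By (2), refitting costs no power against contiguous alternatives whenever the usual bootstrap is consistent.

## 5. Numerical examples

The values below are computed from the limit theory and are not simulated.

**Example 1.** Let $\iota=0$, and let $\phi$ be the characteristic function of $\varepsilon$. By (A.2) and Plancherel's identity,
$$Q_F(s)=\frac1\pi\int\frac{1-\cos st}{s^2t^2}|\phi(t)|^2dt.$$
A standardized gamma law with shape $k$ has $|\phi(t)|^2=(1+t^2/k)^{-k}$. Hence $Q_F(s)$ is asymptotic to a positive multiple of $1$, $\log(1/s)$ or $s^{2k-1}$, according as $k>1/2$, $k=1/2$ or $k<1/2$.

| Error law | Order of $n\hat U_n$ | Residual bootstrap | Refitted bootstrap |
|---|---|---|---|
| Bounded density, or gamma with $k>1/2$ | $1$ | consistent | consistent |
| Standardized $\chi_1^2$ | $\log n$ | consistent | consistent |
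| Gamma with $k<1/2$ | $n^{1/2-k}$ | inconsistent | consistent |
| Law with an atom | $n^{1/2}$ | inconsistent | consistent |

**Example 2.** Consider testing equality of variances in $p$ groups. Let $X$ be uniform on the standard basis of $\mathbb R^p$, and let $m(x,\beta)=\beta^\top x$, $\sigma(x,\theta)=\theta$ and $\theta_0=1$. Then $C(x,x')=\sqrt2\{1/p-1(x=x')\}$, and $N_\beta$ has i.i.d. normal coordinates.

Suppose that $F$ has an atom. By Lemmas A.4 and A.5, the statistic behaves like $\Psi(N,0)$ and its bootstrap version like $\Psi(N',N)$ given $N$. Here
$$\Psi(u,v)\propto p^{-4}\sum_{i,j,k,l}|u_i-u_j+v_k-v_l|-p^{-2}\sum_{k,l}|v_k-v_l|,$$
with $u_i$ and $v_i$ the coordinates of $u_\beta$ and $v_\beta$.

For $p=2$ this is proportional to $|u_1-u_2|+(|u_1-u_2|-|v_1-v_2|)_+$. Let $T$ be standard normal, with upper $\alpha/2$ point $z$. In the limit the test rejects when $2|T|>z+(z-|T|)_+$, so its size tends to
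$$P(|T|>2z/3).$$
This equals $0.191$ for $\alpha=0.05$ and $0.086$ for $\alpha=0.01$, whatever the mass of the atom.

As $p\to\infty$, the law of large numbers shows that both $\Psi(N,0)$ and $\Psi(N',N)$ concentrate after a common rescaling, and that $\Psi(N',N)/\Psi(N,0)\to\sqrt2-1$. The limiting size then tends to one.

For arbitrary error laws in this design, $\Psi(u,0)\propto\sum_{i,j}\psi(u_i-u_j,0)$, where $\psi$ from Lemma A.1 is a limit of convex functions. So $\Psi(\cdot,0)$ is strictly increasing along rays where it is positive, and $\Psi(N,0)$ has no atoms. The proof of Theorem 4.2 then shows that the refitted test with $\kappa=0$ has size tending to $\alpha$ uniformly over $\mathcal F$.

## 6. Discussion

The smoothness previously assumed for this test can be replaced by two exact conditions, one for the statistic and a weaker one for its bootstrap. Neither is needed once the residuals are refitted before resampling.

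Our results cover a parametric mean and bounded covariates. With a nonparametric mean the residuals are blurred at a larger scale, and we have not treated that case. We also do not know whether $\kappa=0$ is allowed in Theorem 4.2 for every design. Local power when $Q_F$ is not slowly varying remains to be studied.

## Appendix

Throughout, $\delta=n^{-1/2}$, $M$ denotes a generic constant, and all error laws have mean zero and variance one. We condition on the covariates $x_1,x_2,\dots$, whose empirical law converges weakly to that of $X$ almost surely. No limit below depends on this sequence, so the conclusions also hold unconditionally. Put $\Phi_i=\varphi(x_i)-n^{-1}\sum_j\varphi(x_j)$. Then $\sum_i\Phi_i=0$ and $\langle\Phi_i,\Phi_j\rangle=-2C_{ij}$.

For $z=(a,b)$ with $b>-1$, let $g_z(y)=a+(1+b)y$, and write $[g_z]=z$. Such a map acts on functions by $g\xi=\xi\circ g^{-1}$. We have
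$$\|g_z\xi\|^2=(1+b)\|\xi\|^2,\qquad [g_zg_{z'}]=z+z'+O(|z||z'|),\qquad [g_{z'}^{-1}g_z]=\frac{z-z'}{1+b'}. \tag{A.1}$$
As $z\to0$, $g_z\xi\to\xi$ uniformly on compact subsets of $L^2(\mathbb R)$ or $\mathbb H$. We refer to this as strong continuity. A family of maps is *admissible* if $[g]=O(\delta)$ uniformly and, when $\iota=0$, all its members have the same slope.

Let $\mathbf 1_y$ be the indicator of $[y,\infty)$. Then $g\mathbf 1_y=\mathbf 1_{g(y)}$, $\|\mathbf 1_y-\mathbf 1_{y'}\|^2=|y-y'|$ and $F=E\mathbf 1_\varepsilon$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Computing the overlap of two intervals shows that the two terms of $k_s(y,y')$, without the factor $\iota$, are
$$\big\langle(g_{se_j}-1)\mathbf 1_y,\ (g_{se_j}-1)\mathbf 1_{y'}\big\rangle,\qquad j=1,2. \tag{A.2}$$
Hence $\omega_F(s):=s^2Q_F(s)=\omega_1(s)+\iota\omega_2(s)$, where $\omega_j(s)=\|(g_{se_j}-1)F\|^2$.

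**Lemma A.1.**

*(a) $Q_F\ge3/32$, and $Q_F(s)\to I(F)$ as $s\downarrow0$. If $F_n\to F$ weakly, $s_n\to0$ and $Q_{F_n}(s_n)$ is bounded, then $I(F)<\infty$.*

*(b) Every sequence $F_n$ has a subsequence along which $\|(g_{\delta z}-1)F_n\|^2/\omega_{F_n}(\delta)$ converges locally uniformly to a function*
$$\psi(z)=z^\top\Lambda z+\int(1-\cos t^\top z)\,\nu(dt),\qquad \psi(e_1)+\psi(e_2)=1, \tag{A.3}$$
*called a tangent. Here $\Lambda$ is positive semidefinite, and $\nu$ is a measure on $\mathbb R^2\setminus\{0\}$ that integrates $\min(1,|t|^2)$. If $\iota=0$, convergence is asserted for $z=(a,0)$ only and we set $\psi(a,b)=\psi(a,0)$, so that $\Lambda$ and $\nu$ are carried by the first axis.*

*Along this subsequence, let $(w_\ell,z_\ell)$ be uniformly bounded finite arrays in $\mathcal K\times\mathbb R^2$ with $\sum_\ell w_\ell=0$, whose empirical laws converge to the law of $(w,z)$. Let $g_\ell$ be admissible, with $[g_\ell]=\delta z_\ell+o(\delta)$ uniformly. Then*
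$$\frac{\|\operatorname{ave}_\ell w_\ell\,g_\ell F_n\|^2}{\omega_{F_n}(\delta)}\to-\tfrac12E[\langle w,w'\rangle\psi(z-z')]
=\|E[w\otimes\Lambda^{1/2}z]\|^2+\tfrac12\int\|E[we^{it^\top z}]\|^2\nu(dt). \tag{A.4}$$

*(c) Let $F_n=F$. Then $Q_F$ is slowly varying if and only if $\nu=0$ for every tangent. If $F$ has atoms, then $\|(g_{\delta z}-1)F\|^2/\delta\to\sum_j\pi_j^2|a+by_j|$, so the tangent is unique and homogeneous of degree one.*

**Proof.** (a) We have $\int_{-3}^3\{F(y)-F(y-s)\}dy\ge sP(|\varepsilon|\le2)\ge3s/4$. The Cauchy–Schwarz inequality gives the lower bound. For smooth compactly supported $\zeta$, uniformly in $F$,
$$\langle(g_z-1)F,\zeta\rangle=-E\int_\varepsilon^{g_z(\varepsilon)}\zeta=-E[(a+b\varepsilon)\zeta(\varepsilon)]+O(|z|^2). \tag{A.5}$$
If $Q_{F_n}(s_n)$ is bounded, it follows that $|E_F\zeta(\varepsilon)|+\iota|E_F\varepsilon\zeta(\varepsilon)|\le M\|\zeta\|$ for all such $\zeta$. This means that $I(F)<\infty$.

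Conversely, let $I(F)<\infty$ and $\xi_z(y)=(a+by)f(y)$, with $b=0$ if $\iota=0$. Differentiation along $s\mapsto g_{sz}$ and strong continuity give, in $L^2$,
$$(g_z-1)F=-\int_0^1(1+sb)^{-1}g_{sz}\xi_z\,ds=-\xi_z+o(|z|). \tag{A.6}$$
These two facts prove that $Q_F(s)\to I(F)$.

(b) By (A.2), each $\omega_j$ is convex and nondecreasing with $\omega_j(0)=0$. Thus $\omega_j(\lambda s)\le\lambda\omega_j(s)$ for $\lambda\le1$. The identity $g^2-1=(g+1)(g-1)$ gives $\omega_j(2s)\le5\omega_j(s)$ for $s\le1/3$.

Let $\psi_n(z)$ be the ratio in the statement. Factor $g_z$ into a translation and a dilation, and pass to inverses when $a$ or $b$ is negative. The two bounds on $\omega_j$ then give $\psi_n(z)\le M|z|$ on any bounded set, for large $n$. By (A.1),
$$\frac{\|g_{\delta z}F_n-g_{\delta z'}F_n\|^2}{\omega_{F_n}(\delta)}=(1+\delta b')\,\psi_n\Big(\frac{z-z'}{1+\delta b'}\Big).$$
So the functions $\psi_n^{1/2}$ are equicontinuous on bounded sets, and the Arzelà–Ascoli theorem gives a subsequential limit $\psi$ of $\psi_n$.

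The left side of the last display tends to $\psi(z-z')$ locally uniformly. As a limit of squared Hilbert distances, $\psi$ is continuous, even and conditionally negative definite, with $\psi(0)=0$. The Lévy–Khintchine theorem (Berg and Forst, 1975, §18) states that every such function has the form in (A.3). The normalization holds because $\omega_F=\omega_1+\iota\omega_2$.

When $\sum_\ell w_\ell=0$, we have
$$\Big\|\sum_\ell w_\ell\xi_\ell\Big\|^2=-\tfrac12\sum_{\ell,\ell'}\langle w_\ell,w_{\ell'}\rangle\|\xi_\ell-\xi_{\ell'}\|^2 .\tag{A.7}$$
This gives the limit in (A.4). Inserting (A.3) and using $Ew=0$ gives its second form.

(c) Along a subsequence with tangent $\psi$, locally uniformly in $\lambda>0$,
$$\frac{\omega_F(\lambda\delta)}{\omega_F(\delta)}\to\lambda^2\operatorname{tr}\Lambda+\int(2-\cos\lambda t_1-\cos\lambda t_2)\,\nu(dt).$$
If every tangent has $\nu=0$, the full sequence converges to $\lambda^2$. Ratios of consecutive values of $\delta$ tend to one, so $Q_F$ is slowly varying.

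Conversely, slow variation makes the right side equal to $\lambda^2$. The integral is $o(\lambda^2)$ as $\lambda\to\infty$, by dominated convergence. Hence $\operatorname{tr}\Lambda=1$ and the integral vanishes for all $\lambda$, which forces $\nu=0$.

Finally, $\delta^{-1}\langle(g_{\delta z}-1)\mathbf 1_\varepsilon,(g_{\delta z}-1)\mathbf 1_{\varepsilon'}\rangle$ is bounded in modulus by $|a+b\varepsilon|$ and tends to $|a+b\varepsilon|1(\varepsilon=\varepsilon')$. Taking expectations proves the last claim. $\Box$

Fix a tangent, and put
$$Z_u(x)=\big(u_\beta^\top A(x),\,u_\theta^\top B(x)\big),\qquad J_t(u)=\tfrac12\big\|E[\Phi(X)e^{it^\top Z_u(X)}]\big\|^2,\qquad \chi_t(u)=Ee^{it^\top Z_u(X)}.$$
For independent copies $X_1,\dots,X_4$ of $X$, define the continuous function
$$\begin{aligned}\Psi(u,v)&=E\big[C(X_1,X_2)\,\psi\{Z_u(X_1)-Z_u(X_2)+Z_v(X_3)-Z_v(X_4)\}\big]\\
&=\|E[\Phi(X)\otimes\Lambda^{1/2}Z_u(X)]\|^2+\int J_t(u)\,|\chi_t(v)|^2\,\nu(dt).\end{aligned}\tag{A.8}$$
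The second equality is that of (A.4). Write $\Psi(u)=\Psi(u,0)$. Call $u$ *active* if $\int J_t(u)\nu(dt)>0$, and *generic* if $J_t(u)>0$ for $\nu$-almost every $t$.

**Lemma A.2.** *Lebesgue almost every $u$ is generic and has $\Psi(u)>0$. The inactive points form a closed subgroup of $\mathbb R^r$. We have $\Psi(u,v)\le\Psi(u)$, with equality if $v$ is inactive. The inequality is strict if $u=v$ is active, or if $\nu\ne0$ and both $u$ and $v$ are generic.*

**Proof.** By (2.2), each of $J_t(u)=0$ and $|\chi_t(u)|=1$ is equivalent to $e^{it^\top Z_u(X)}$ being a.s. constant. With (A.8), this gives the comparisons and the subgroup property. The subgroup is closed because $u\mapsto\int J_t(u)\nu(dt)$ is continuous.

Fix $t\ne0$, on the first axis if $\iota=0$. By Assumption 2(c), $t^\top Z_u(X)$ is nonconstant for $u$ outside a proper subspace. It is bounded, so $J_t$ is positive at small nonzero multiples of such $u$. Thus $\{u:J_t(u)=0\}$ is a proper closed subgroup, and is therefore null. By Fubini's theorem, almost every $u$ is generic.

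If $\nu\ne0$, this gives $\Psi>0$ almost everywhere. If $\nu=0$, take for $t$ a nonzero row of $\Lambda^{1/2}$ and use (2.2). $\Box$

To treat the data and the bootstrap together, consider arrays
$$Y_{ni}=m(x_i,\beta_n)+\sigma(x_i,\theta_n)\varepsilon_{ni},\qquad \gamma_n\to\gamma_0,\qquad \varepsilon_{ni}\ \text{i.i.d.}\sim F_n^*,\qquad W_4(F_n^*,F)\to0, \tag{A.9}$$
where $F$ satisfies Assumption 3. Then $\eta_i(\gamma_n+\delta u)=g_i^u(\varepsilon_{ni})$ for affine maps $g_i^u$, which are admissible for bounded $u$. The maps $u\mapsto[g_i^u]/\delta$ are uniformly Lipschitz on bounded sets, and $[g_i^u]=-\delta Z_u(x_i)+o(\delta)$ uniformly. Put
$$S_n(u)=\delta\sum_i\Phi_i\,g_i^u\mathbf 1_{\varepsilon_{ni}},\quad G_n=S_n(0),\quad D_n(u)=\delta\sum_i\Phi_i\,g_i^uF_n^*,\quad \hat u_n=\frac{\hat\gamma-\gamma_n}{\delta}.$$

**Lemma A.3.** *Under (A.9):*

*(a) $(G_n,\hat u_n)\to(G,N)$ in distribution.*

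*(b) For uniformly bounded $w_i$ in $\mathcal K$ or $\mathbb R$, and every $K$,*
$$\sup_{|u|\le K}\Big\|\delta\sum_iw_i\,(g_i^u-1)(\mathbf 1_{\varepsilon_{ni}}-F_n^*)\Big\|=O_p(\delta^{1/2}).$$
*In particular, $S_n(u)=G_n+D_n(u)+o_p(1)$ uniformly for $|u|\le K$.*

*(c) $n\hat U_n=\|S_n(\hat u_n)\|^2-\mu+o_p(1)$.*

**Proof.** (a) Divide the two least squares criteria by $n$ and drop terms free of the parameter. They then converge uniformly in probability, by Chebyshev's inequality and uniform continuity. Assumption 2(a) gives $\hat\gamma\to\gamma_0$. This step needs only bounded fourth moments.

Taylor expansion of the normal equations gives $\hat u_n=\delta\sum_il(x_i,\varepsilon_{ni})+o_p(1)$. The equation for $\theta$ is unaffected by $\hat\beta$ to first order, because its $\beta$-derivative at $\gamma_n$ is an average of bounded multiples of the $\varepsilon_{ni}$.

As in Freedman (1981), couple $\varepsilon_{ni}$ with i.i.d. $\varepsilon_i\sim F$ so that $E|\varepsilon_{ni}-\varepsilon_i|^4\to0$. Since $E\|\mathbf 1_{\varepsilon_{ni}}-\mathbf 1_{\varepsilon_i}\|^2\to0$, the pair $(G_n,\hat u_n)$ differs by $o_p(1)$ from
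$$\delta\sum_i\big(\Phi(x_i)(\mathbf 1_{\varepsilon_i}-F),\ l(x_i,\varepsilon_i)\big).$$
Lindeberg's theorem gives convergence of its finite-dimensional projections. Convergence of the covariances and their traces gives tightness.

(b) By symmetrization it suffices to bound $T(u)=\delta\sum_i\tau_iw_i(g_i^u-1)\mathbf 1_{\varepsilon_{ni}}$, where the $\tau_i$ are independent random signs. Let $V=n^{-1}\sum_i(1+|\varepsilon_{ni}|)$. Given the errors,
$$E_\tau\|T(u)-T(u')\|^2\le\frac Mn\sum_i|g_i^u(\varepsilon_{ni})-g_i^{u'}(\varepsilon_{ni})|\le M\delta V|u-u'|.$$
By Kahane's inequality, all moment norms of such a sum are equivalent. So the $L^{2r+1}$ norm of the increment is at most $M(\delta V|u-u'|)^{1/2}$. Since $T(0)=0$, chaining gives $E_\tau\sup_{|u|\le K}\|T(u)\|\le M(\delta V)^{1/2}$; see Ledoux and Talagrand (1991, Chapters 4 and 11) for both tools. Finally, $EV\le2$.

(c) Let $s_1=n^{-2}\sum a_{ij}b_{ij}$, $s_2=n^{-3}\sum a_{ij}b_{ik}$ and $s_3=n^{-4}\sum a_{ij}\sum b_{ij}$. By (A.7), $\|S_n(\hat u_n)\|^2=n(s_1-2s_2+s_3)$. Expanding the coefficients in (2.1) gives
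$$n\hat U_n-\|S_n(\hat u_n)\|^2=3s_1-10s_2+6s_3+O_p(1/n).$$
Replacing $b_{ij}$ by $|\varepsilon_{ni}-\varepsilon_{nj}|$ changes each $s_k$ by $o_p(1)$. Each resulting average has mean tending to $\mu$ and variance $O(1/n)$. $\Box$

In the next two lemmas, $F_n\to F$ in $W_4$, the sequence $F_n$ has tangent $\psi$, and $Q_n=Q_{F_n}(\delta)\to q\in(0,\infty]$. If $q<\infty$, then $I(F)<\infty$ by Lemma A.1(a), so $D$ is defined. Put
$$L(v)=\Psi(N,v)+q^{-1}\big\{\|G\|^2+2\langle G,DN\rangle-\mu\big\},$$
omitting the second term if $q=\infty$.

Gaussian measures have connected support, so the support of $L(v)$ is an interval. Its $(1-\alpha)$-quantile $c_\alpha(v)$ is therefore unique, and is continuous in $v$.

If $q<\infty$, then $L(v)$ has no atoms. Indeed, $F$ is then continuous, so the covariance of $G$ has infinite rank. Given $N$, the element $G+DN$ is thus Gaussian and nonconstant, and its squared norm has a continuous law.

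**Lemma A.4.** *Suppose that (A.9) holds and*
$$F_n^*=n^{-1}\sum_jh_jF_n+\delta\rho_n. \tag{A.10}$$
*Here $\{\rho_n\}$ is relatively compact in $L^2$, and the maps $h_j$ are admissible with $[h_j]=\delta\{z_0-Z_v(x_j)\}+o(\delta)$ uniformly, for fixed $z_0$ and $v$. Then $(n\hat U_n/Q_n,\hat u_n)\to(L(v),N)$ in distribution.*

**Proof.** Let $u_n\to u$. Since $\sum_i\Phi_i=0$,
$$D_n(u_n)=\frac1{\delta n^2}\sum_{i,j}\Phi_i\,g_i^{u_n}h_jF_n+\frac1n\sum_i\Phi_i\,(g_i^{u_n}-1)\rho_n .$$
The last term tends to zero by strong continuity. Apply (A.4) with $w=\Phi(X)$ and $z=z_0-Z_u(X)-Z_v(X')$. It gives $\|D_n(u_n)\|^2/Q_n\to\Psi(u,v)$.

If $q<\infty$, the sequence $D_n(u_n)$ is bounded in $\mathbb H$. By (A.5) applied to $F_n^*$, we have $\langle D_n(u_n),w\zeta\rangle\to\langle Du,w\zeta\rangle$ for all $w\in\mathcal K$ and smooth compactly supported $\zeta$. Hence $D_n(u_n)\to Du$ weakly.

It follows that for any $\xi_n\to\xi$ in $\mathbb H$,
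$$\|\xi_n+D_n(u_n)\|^2/Q_n\to\Psi(u,v)+q^{-1}\{\|\xi\|^2+2\langle\xi,Du\rangle\},$$
with the second term absent if $q=\infty$. Lemma A.3 and the extended continuous mapping theorem finish the proof. $\Box$

**Lemma A.5.** *Let the data satisfy $H_0$ with error law $F_n$, and let $\check\gamma=\gamma_0+\delta\check v_n$ with $\check v_n=O_p(1)$. Then the bounded Lipschitz distance between the conditional law of $n\hat U_n^*/Q_n$ and the law of $L(v)$ at $v=\check v_n$ tends to zero in probability. The critical value equals $Q_n\{c_\alpha(\check v_n)+o_p(1)\}$.*

**Proof.** By Lemma A.3(b) with $w_i=1$, the empirical distribution function of the $\eta_j(\check\gamma)$ is
$$n^{-1}\sum_jg_j^{\check v_n}F_n+\delta\Big\{\delta\sum_j(\mathbf 1_{\varepsilon_{nj}}-F_n)+o_p(1)\Big\}.$$
The term in braces converges in distribution in $L^2$, as in Lemma A.3(a). Standardization applies an affine map $\bar g$, and $[\bar g]=O_p(\delta)$ because fourth moments are bounded. So the resampling law $F_n^*$ has the form (A.10), with $h_j=\bar g\,g_j^{\check v_n}$ and $\rho_n$ tight in $L^2$. The coupling and the law of large numbers also give $W_4(F_n^*,F)\to0$ in probability.

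Given $\epsilon>0$, we can therefore find events of probability at least $1-\epsilon$, for large $n$, on which two things hold. First, $\check v_n$, $[\bar g]/\delta$ and $\rho_n$ lie in fixed compact sets. Second, $\|\hat\gamma-\gamma_0\|+W_4(F_n^*,F)$ tends to zero uniformly.

Every sequence of samples from these events has a subsequence along which $\check v_n$ and $[\bar g]/\delta$ converge. Along it, Lemma A.4 applies to the bootstrap array, with $\gamma_n=\hat\gamma$. Both claims thus hold uniformly on the events. $\Box$

**Proof of Theorem 3.1.** Take $F_n=F_n^*=F$ and $v=0$ in Lemma A.4. By Lemma A.1(a), $q=I(F)$.

If $q<\infty$, then (A.6) gives $q\psi(a,b)=\int(a+\iota by)^2f^2(y)\,dy$. Hence $q\Psi(u)=\|Du\|^2$, which proves (1).

If $q=\infty$, every subsequence has a further subsequence along which $n\hat U_n/Q_n\to\Psi(N)$ in distribution for some tangent. This limit is a.s. positive by Lemma A.2, which proves (2).

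Part (3) follows by inserting the tangent of Lemma A.1(c) into the first line of (A.8). $\Box$

**Proof of Theorem 4.1.** (1) Every tangent has $\nu=0$, so $L(v)=L(0)$ for all $v$. This variable has no atoms, because for $q=\infty$ it is a nonzero quadratic form in $N$. Lemmas A.4 and A.5 give both claims along a subsequence of any subsequence, and hence along the full sequence.

(2) Now $q=\infty$, and some subsequence has a tangent with $\nu\ne0$. We work along it. For generic $v$, Lemma A.2 gives $\Psi(N,v)<\Psi(N)$ a.s., so the two variables have different laws. Since $\hat u_n\to N$ in distribution, $d_n$ converges in distribution to an a.s. positive variable. The bootstrap is therefore inconsistent.

By Lemmas A.4 and A.5 and the portmanteau theorem, the rejection probability has lower limit at least
$$P_\alpha:=P\{\Psi(N)>c_\alpha(N)\}.$$
Put $c=c_\alpha(0)$. Then $c_\alpha(v)\le c$ for all $v$, and $P\{\Psi(N)>c\}\le\alpha\le P\{\Psi(N)\ge c\}$. We show that $P_\alpha>\alpha$ in two cases.

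*Case 1: both of the last two inequalities are strict.* For generic $v$,
$$P\{\Psi(N,v)<c\}\ge P\{\Psi(N)\le c\}>1-\alpha,$$
so $c_\alpha(v)<c$. Hence $P_\alpha\ge P\{\Psi(N)\ge c\}>\alpha$.

*Case 2: $c$ is neither an atom of $\Psi(N)$ nor a local extreme value of $\Psi$, and $c=\Psi(u_0)$ for an active $u_0$.* By Lemma A.2, $\Psi(u_0,u_0)<c$. So near $u_0$ there is a nonempty open set on which $\Psi(u,u_0)<c<\Psi(u)$. Therefore $P\{\Psi(N,u_0)<c\}>1-\alpha$, and $c_\alpha(u_0)<c$. By continuity of $c_\alpha$, there is also a nonempty open set near $u_0$ on which $c_\alpha(u)<\Psi(u)<c$. Hence $P_\alpha>P\{\Psi(N)>c\}=\alpha$.

It remains to count the exceptions. Atoms and local extreme values are countable. Fix a countable dense set of active points. A quantile $c$ that is not an atom lies strictly between $\inf\Psi$ and $\sup\Psi$, so it is attained on a segment joining two of these points. The inactive points form a closed subgroup, which meets any line not contained in it in a discrete set. Thus these segments contain only countably many inactive points, and only countably many quantile values $c$ fail the conditions of Case 2. For each of them, Case 1 covers all corresponding $\alpha$ except at most two.

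If $F$ has an atom, the full sequence has one tangent, which is homogeneous of degree one. Then $\Lambda=0$ and $\Psi$ is homogeneous of degree one, so every $c>0$ falls under Case 2. $\Box$

**Proof of Theorem 4.2.** By compactness it suffices to consider subsequences of laws $F_n\in\mathcal F$ that converge in $W_4$ to some $F\in\mathcal F$, have a tangent, and satisfy $Q_n\to q$.

Let $\mathcal Z$ consist of $e_1$ and $\sqrt2e_1$, together with $e_2$ and $\sqrt2e_2$ if $\iota=1$. By (A.2), for the original data,
$$R_n(\gamma_0+\delta u)=\frac1{2\delta}\sum_{z\in\mathcal Z}\|(g_{\delta z}-1)S_n(u)\|^2\ge0 .$$
The errors are i.i.d. and $\sum_i\Phi_i=0$, so
$$E\|(g_{\delta z}-1)G_n\|^2\le M\,E|g_{\delta z}(\varepsilon_{n1})-\varepsilon_{n1}|\le M\delta .$$
Write $\tilde\gamma=\gamma_0+\delta\tilde v_n$. Comparing the criterion at $\tilde\gamma$ and at $\gamma_0$ gives
$$R_n(\tilde\gamma)+|\tilde v_n-\hat u_n|^2\le R_n(\gamma_0)+|\hat u_n|^2=O_p(1).$$
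Thus $\tilde v_n=O_p(1)$, and $(g_{\delta z}-1)S_n(\tilde v_n)=o_p(1)$ for $z\in\mathcal Z$. Also $(g_{\delta z}-1)G_n=o_p(1)$. Lemma A.3(b) now gives $(g_{\delta z}-1)D_n(\tilde v_n)=o_p(1)$.

Apply (A.4) to the $2n$ pairs $(2\Phi_i,\,z-Z_v(x_i))$ and $(-2\Phi_i,\,-Z_v(x_i))$. The term in $\Lambda$ vanishes because $E\Phi(X)=0$. So whenever $v_n\to v$,
$$\frac1{Q_n}\sum_{z\in\mathcal Z}\|(g_{\delta z}-1)D_n(v_n)\|^2\to\int\sum_{z\in\mathcal Z}|e^{it^\top z}-1|^2\,J_t(v)\,\nu(dt).$$
Since $Q_n\ge3/32$, the right side vanishes a.s. at any subsequential limit in distribution $\tilde v$ of $\tilde v_n$. Because $\sqrt2$ is irrational, the sum over $\mathcal Z$ is positive for $\nu$-almost every $t$. Hence $\tilde v$ is a.s. inactive.

By Lemma A.2, $L(v)=L(0)$ at inactive $v$. Lemmas A.4 and A.5 therefore give $d_n\to0$ and $\tilde c_n/Q_n\to c=c_\alpha(0)$ in probability.

If $L(0)$ has no atoms, the rejection probability with $\kappa=0$ tends to $\alpha$, which implies both bounds. This covers $q<\infty$. By the proof of Theorem 4.1, it also covers a fixed $F$ with an atom or with $Q_F$ slowly varying.

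In the remaining case $q=\infty$, so $c>0$ by Lemma A.2. The bounds then follow from the portmanteau theorem and
$$P\{L(0)\ge(1+\kappa)c\}\le\alpha\le P\{L(0)>(1-\kappa)c\}.\qquad\Box$$

**Proof of Theorem 4.3.** (1) Since $X$ is bounded, (2.1) is Lipschitz in the residuals with respect to their mean absolute difference, uniformly in $n\ge4$. The uniform law of large numbers gives $\hat\gamma\to\gamma_0$. Hence $\hat U_n$ converges in probability to $dCov^2(X,\sigma(X)\varepsilon/\sigma_0(X))$. This is positive, because the conditional variance of the second argument is not constant.

The uniform law also shows that, over $\Gamma$, the empirical variance of the $\eta_i(\gamma)$ is eventually bounded below and their fourth moment is bounded above. The bootstrap errors thus have bounded fourth moments. By the first step of Lemma A.3(a), the bootstrap estimator tends to $\gamma_0$. So $\hat U_n^*$ differs by $o_p(1)$ from its value at the bootstrap errors. By the expansion in Lemma A.3(c), that value is $n^{-1}\|G_n\|^2+O_p(1/n)=O_p(1/n)$. Therefore $\tilde c_n=o_p(n)$, and the claim follows.

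(2) Under $H_0$, along any subsequence with a tangent, $\hat c_n/Q_n$ and $\tilde c_n/Q_n$ have the same limit. The limit of $n\hat U_n/Q_n$ has no atoms, so the probability that the tests disagree tends to zero. Contiguity transfers this to the alternatives. $\Box$
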